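# STABLE CASCADES: ONE HIDDEN DIFFICULTY MAKES LOCAL CHOICES OF CERTIFIERS NEARLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade with an exact verifier calls small models, the certifiers, until one is accepted, and calls a large model if none is. Logs show whether one more certifier pays. The best set, however, is hard to approximate beyond $1-1/e$, and the best order beyond a factor 4. These barriers allow arbitrary dependence between certifiers. We ask whether they survive when the only source of dependence is that some requests are harder than others.

They do not. Under one hidden monotone difficulty, the probability that all certifiers reject satisfies the first-order inequality of a convex function, up to an error independent of the number of certifiers. Consequently, every set of $k$ equal-cost certifiers that no single swap improves is within a factor $1+O(\log k/k)$ of optimal, and this rate is sharp. When the large model has constant cost, every order that no single change improves has cost ratio within $O(\alpha\log^2(2+1/\alpha))$ of optimal, where $\alpha$ is the largest cost share of a certifier. For arbitrary certifier costs we give polynomial-time approximation schemes for the cheapest order and for the cost–accuracy frontier under a hard per-request cap. None of these results requires estimating the difficulty. With two difficulties, even independent ones, the factor 4 returns.

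## 1 INTRODUCTION

An operator who builds a verified cascade chooses from a large library, since every checkpoint, prompt and repeated sample is a candidate certifier. The natural way to tune the cascade is one change at a time: admit a certifier, remove one, or move one. The process ends when no change helps, and the operator does not know how far the result is from the best cascade.

**Certificate stopping.** Anonymous (2026) studies such cascades under a per-request cap. Their Theorem 4 decides the admission of one certifier. For the whole set they treat two extremes: independent certifiers give a knapsack problem (their Theorem 9), and arbitrarily dependent ones give maximum coverage (their Theorem 16). They propose no order rule. To explain why independence is optimistic, their Lemma 8 uses a third model, in which rejections are independent given a latent difficulty and grow more likely with it.

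**The remaining problem.** That lemma uses the third model only to sign an error. We ask what the model does to the design problem: *if difficulty is the only source of dependence, do decisions about single certifiers add up to a nearly optimal cascade?* Fitting the model offers no direct answer, because the difficulty is unobserved and each certifier has an arbitrary response curve.

**Our approach.** A certifier that adds little on average can be strong only on the easiest remaining requests. Under one difficulty, those requests are the same for every certifier. We pay for them once. On all other requests these certifiers are weak, and a product of weak rejection probabilities is close to an exponential, which is convex.

**Contributions.** Theorem 1 turns this observation into an inequality between observable rates. It has three consequences.

1) *Stable sets are nearly optimal, at a sharp rate.* The worst relative loss of a swap-stable set of $k$ certifiers is $\Theta(\log k/k)$ (Theorem 2). Under arbitrary dependence it tends to $1/2$.

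2) *Stable orders are nearly optimal.* If certifiers cost at most one unit, a stable order costs $C^*+O(\log^2(2+C^*))$, where $C^*$ is the optimum (Theorem 3). The known guarantee for local search on orders is $4C^*$.

3) *The capped frontier can be approximated from logs.* This holds with unequal costs, a truncated large model, and a large model that costs more on harder requests (Theorem 4).

**Scope.** The results are theoretical. They assume deterministic certifier costs and an exact verifier.

## 2 CASCADE DESIGN UNDER ONE HIDDEN DIFFICULTY

**Definition 1 (Setting).**

1) *Certifiers.* Certifier $i\in[m]$ has a known cost $c_i>0$, and $c(S)\triangleq\sum_{i\in S}c_i$. An accepted answer is correct.

2) *Difficulty.* A request has an unobserved real difficulty $Z$. Given $Z=z$, the verdicts are independent and $i$ is rejected with probability $r_i(z)$, which is nondecreasing in $z$. Write $R_S\triangleq\prod_{i\in S}r_i$.

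3) *Difficulty functions.* A *difficulty function* is $F(S)=\int R_S\,d\nu$ for a finite measure $\nu$ on the line. Its *coverage* is $V(S)\triangleq F(\emptyset)-F(S)$. By default $\nu$ is the law of $Z$, so $F(S)$ is the probability that all of $S$ are rejected.

4) *Sole acceptance.* Let $d_i(S)\triangleq F(S\setminus\{i\})-F(S\cup\{i\})$, the probability that $i$ is accepted and no other member of $S$ is. It is nonincreasing in $S$, and $\sum_{j\in S}d_j(S)\le V(S)$.

5) *Large model.* It receives an allowance $b$ from a finite set $\mathcal B\ni0$ and costs at most $b$. With allowance 0 it fails. Given $Z$, its cost and correctness are independent of the verdicts, and its mean cost is nondecreasing in $Z$. Let $E_b(S)$ be the probability that all of $S$ are rejected and the large model fails. Let $M_b(S)$ be the expected spending on the large model when it follows $S$. Both are difficulty functions.

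6) *Designs.* Under a cap $B$, a *design* is a sequence $\sigma$ of distinct certifiers, with set $S$, and an allowance $b\le B-c(S)$. Its accuracy is $1-E_b(S)$ and its expected cost is
$$\sum_p c_{\sigma_p}F(\{\sigma_1,\dots,\sigma_{p-1}\})+M_b(S).$$

7) *Constant fallback.* If there is no cap and the large model always costs $c_P$, the last term is $c_PF(S)$. We then write $C(\sigma)$ for the expected cost and $C^*$ for its minimum. □

**The basic inequality.** Put
$$\omega(\theta,v)\triangleq7\theta\Big(1+\ln\big(1+\tfrac{v}{2\theta}\big)\Big),\qquad \omega(0,v)\triangleq0.$$
This function is nondecreasing in both arguments. The upcoming Theorem 1 bounds the value of every competitor $O$ by rates measured at the current set $S$.

**Theorem 1 (Tangent inequality).** *Let $F$ be a difficulty function, let $S,O\subseteq[m]$, and let $\theta\ge0$ satisfy $d_i(S)\le\theta$ for all $i\in O\setminus S$. Then*
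$$F(S)-F(O)\le\sum_{i\in O\setminus S}d_i(S)-\sum_{j\in S\setminus O}\min\{d_j(S),\theta\}+\omega(\theta,V(S)).$$

*Proof.* See Appendix A.1. □

Submodularity alone gives such a bound with $d_j(S\cup O)$ in the second sum (Nemhauser et al., 1978). Those terms vanish when $O$ covers everything that $S$ covers. Theorem 1 keeps the losses measured at $S$, and its error does not grow with the number of certifiers exchanged.

**Choosing the set.** A set is *swap-stable* if replacing one member by one nonmember never raises $V$.

**Theorem 2 (Stable sets).** *For every difficulty function, every swap-stable set $S$ of size $k$ and every set $O$ of size $k$,*
$$V(O)\le\Big(1+\frac{7(1+\ln(1+k/2))}{k}\Big)V(S).$$
*Conversely, there is a constant $c_0>0$ such that, for every $k\ge2$, some instance with $F(\emptyset)=1$ has such sets with $V(O)-V(S)\ge c_0\ln k/k$.*

*Proof.* See Appendix A.2. □

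With equal costs, all sets of size $k$ leave the large model the same allowance $b$. Applied to $E_b$, the theorem concerns the accuracy that the certifiers add to the truncated large model.

**Choosing the order.** A sequence is *stable* if $C$ cannot be lowered by inserting, deleting or moving one certifier.

**Theorem 3 (Stable orders).** *Suppose the fallback is constant and $c_i\le c\le c_P$ for all $i$. Every stable sequence satisfies*
$$C(\sigma)\le C^*+O\big(c\ln^2(2+C^*/c)\big),$$
*with an absolute constant. In particular, with $\alpha=c/c_P$, its cost ratio $C(\sigma)/c_P$ is within $O(\alpha\ln^2(2+1/\alpha))$ of the least possible.*

*Proof.* See Appendix A.3. □

**Arbitrary costs and a hard cap.** A *logged request* records all $m$ verdicts, together with the large model's cost and correctness at each allowance. Let $\rho$ be a known number with $b\le\rho M_b(\emptyset)$ for all $b\in\mathcal B$. Running times count arithmetic operations, evaluations of set functions, and Euclidean projections onto explicit polytopes.

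**Theorem 4 (Approximation schemes).** *For each fixed $\varepsilon>0$, there are randomized polynomial-time algorithms that do the following with probability at least $2/3$.*

*(i) Given an attainable accuracy $a^*$ and $\mathrm{poly}(m,1/\varepsilon,\rho,\log|\mathcal B|)$ independent logged requests, return a design of accuracy at least $a^*-\varepsilon$. Its expected cost is at most $1+\varepsilon$ times that of every design of accuracy at least $a^*$.*

*(ii) Given a constant fallback and exact evaluations of $F$, return a sequence with $C(\sigma)\le(1+\varepsilon)C^*$.*

*Proof.* See Appendix A.4. □

The design in (i) respects the original cap on every request. Neither algorithm sees $Z$, its law or the curves $r_i$.

## 3 WHERE THE GUARANTEES STOP

**Without a common difficulty, stability can lose a factor 2.** Take requests uniform on a grid with $2n-1$ rows and $n$ columns. Each row and each column is a unit-cost certifier, accepted on its own cells. Any $n$ rows are swap-stable and cover $n/(2n-1)$, whereas the columns cover everything.

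With $c_P=2n$, the sequence of all rows is also stable. Moves change nothing and deletions hurt. A column inserted with $r$ rows remaining costs $r/(2n-1)$ and saves a fraction $(r+1)/(2n)\le1$ of that amount. The rows cost $n$, and the columns cost $(n+1)/2$.

**Theorem 3 needs its constant fallback.** Let a request be hard with probability $p$ and easy otherwise. Let the large model cost $1/p$ on hard requests and 1 on easy ones. Certifiers cost $\alpha$ and are of two types. The first is accepted with probability $\alpha$ on easy requests and never on hard ones. The second is always accepted with probability $\alpha/2$.

No single insertion pays, so the empty sequence is stable, at cost $2-p$. Yet $\lceil\ln(1/p)/\alpha\rceil$ certifiers of the first type, followed by enough of the second, cost $1+O(p\ln(1/p))$ as $p\to0$. Such costs are covered by Theorem 4(i).

**Exact optimization and a second difficulty are both hard.**

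**Proposition 5 (Hardness).** *Unless $\mathrm P=\mathrm{NP}$, the following hold for explicitly given models.*

*(i) With one difficulty and unit certifier costs, neither the largest coverage by $k$ certifiers nor $C^*$ has a fully polynomial-time approximation scheme.*

*(ii) With two independent difficulties, and rejection probabilities nondecreasing in each, no polynomial-time algorithm approximates $C^*$ within $4-\varepsilon$, for any fixed $\varepsilon>0$.*

*Proof.* See Appendix B. □

## 4 RELATED WORK

**Arbitrary dependence.** Greedy selection attains $1-1/e$, which is optimal, and swap search attains $k/(2k-1)$ (Nemhauser et al., 1978; Feige, 1998). For orders, greedy and local search both attain 4, which is also optimal (Feige et al., 2004; Munagala et al., 2005; Streeter & Golovin, 2008; Hellerstein et al., 2022). Recent work on language-model ensembles and cascades obtains these same factors (Neoh et al., 2026; Kasa et al., 2026). To our knowledge they were also the best polynomial-time guarantees for an unknown monotone difficulty.

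**Structured dependence.** Independent tests are ordered by an index (Mitten, 1960). Nested outcomes, where each $r_i$ is a step from 0 to 1, admit exact algorithms (Baruah et al., 2023; Ali & Shorrer, 2025; Liu et al., 2026). Liu et al. show that single changes can miss the optimum even in that case. Our model, the monotone homogeneity model of Mokken (1971), contains both cases and allows response curves to cross.

**Borrowed ideas.** In search theory, divisible effort with exponential detection gives a convex problem, so first-order conditions suffice (Brown, 1980). Theorem 1 recovers an approximate form of this for indivisible certifiers of any strength. The proof of Theorem 4 combines it with the enumeration and rounding of Kulik et al. (2013), subgradient steps as in Polyak (1969), and shifted time windows as in Sitters (2014).

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** We have not tested whether real certifiers share one difficulty, and specialists in different subjects may not. The constants are not optimized: the bound of Theorem 2 improves on $1-1/e$ from $k=52$. Theorems 2 and 3 bound the quality of a stable cascade, not the time needed to reach one. We do not know whether the squared logarithm is necessary. The exponents in the running times of Theorem 4 are large polynomials in $1/\varepsilon$.

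**Conclusion.** A common difficulty invalidates the independence model, but it also removes the two classical barriers to choosing and ordering certifiers. For large sets, and for cheap certifiers before a constant fallback, a cascade that no single change improves is already close to optimal.

## A PROOFS OF THE RESULTS OF SECTION 2

We use the *association inequality*: two nondecreasing functions of one real random variable have nonnegative covariance.

### A.1 Proof of Theorem 1 (tangent inequality)

**Reductions.** We may assume $\theta>0$, since the case $\theta=0$ follows by a limit. A quantile transform makes $\nu$ Lebesgue measure on an interval $(0,W)$ and preserves monotonicity. We may also assume that every $r_i$ is bounded away from zero. Indeed, replace $r_i$ by $\zeta+(1-\zeta)r_i$, enlarge $\theta$ just enough to keep the hypothesis, and let $\zeta\downarrow0$.

Write $V=V(S)$, $d_i=d_i(S)$, $\lambda=\ln(1+V/(2\theta))$ and $d\mu=R_S\,dz$. For $i\in O\setminus S$ and $j\in S\setminus O$, put
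$$x_i=1-r_i,\qquad y_j=\min\{1,\theta/d_j\}\cdot\frac{1-r_j}{r_j},$$
where the minimum is 1 if $d_j=0$. These functions are nonnegative and nonincreasing, and
$$\int x_i\,d\mu=d_i\le\theta,\qquad\int y_j\,d\mu=\min\{d_j,\theta\},\qquad\sum_j\ln(1+y_j)\le\ln\frac1{R_S}.\tag{1}$$
Let $X=\sum_ix_i$, $Y=\sum_jy_j$ and $\Pi=\prod_i(1-x_i)\prod_j(1+y_j)$. Since $R_O\ge\Pi R_S$,
$$F(S)-F(O)\le\int(X-Y)\,d\mu+\int\Delta\,d\mu,\qquad\Delta\triangleq1-X+Y-\Pi.$$
It remains to show that $\int\Delta\,d\mu\le7\theta(1+\lambda)$.

Let $z_0$ be the largest $z\le W$ with $\mu(0,z)\le2\theta$, and let $u=\mu(0,z_0)$. Then
$$z_0-u=\int_0^{z_0}(1-R_S)\,dz\le V.\tag{2}$$

**Hard requests.** This range is empty unless $z_0<W$, in which case $u=2\theta$. By monotonicity and (1), every $x_i$ and $y_j$ is at most $1/2$ on $[z_0,W)$. On that interval, (2) gives $R_S\ge u/z_0\ge e^{-\lambda}$. Since $y\le\frac54\ln(1+y)$ on $[0,\frac12]$, we get $Y\le5\lambda/4$ there.

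Hence $\Delta\le0$ wherever $X>1+5\lambda/4$. The other points of $[z_0,W)$, if any, form an interval $I$ with right end $W$. On $I$ we use
$$\Pi\ge1+\ln\Pi,\qquad\ln(1-x)\ge-x-x^2,\qquad\ln(1+y)\ge y-y^2/2$$
to obtain $\Delta\le\sum_ix_i^2+\frac12\sum_jy_j^2$. For $z_1\in I$, bound one factor of each square by its value at $z_1$ and apply (1):
$$\int_{z_1}^W\Delta\,d\mu\le\theta X(z_1)+\tfrac12\theta Y(z_1)\le\theta(1+15\lambda/8).$$
Letting $z_1\downarrow\inf I$ gives this bound for the whole range $[z_0,W)$.

**Easy requests.** On $(0,z_0)$ use $\Delta\le1+Y$. The constant contributes at most $2\theta$. Split each $y_j$ according to whether $r_j\ge1/2$.

Where $r_j\ge1/2$, we have $y_j\le1$ and so $y_j\le\log_2(1+y_j)$. By (1), Jensen's inequality and (2), these parts together contribute at most
$$\int_0^{z_0}\log_2\frac1{R_S}\,d\mu\le u\log_2\frac{z_0}u\le u\log_2\Big(1+\frac Vu\Big)\le\frac{2\theta\lambda}{\ln2}.$$

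The sets $I_j=\{r_j<1/2\}$ are initial intervals, so they are nested. Number them $l=0,1,\dots$ from largest to smallest. On the $l$-th we have $R_{S\setminus\{j\}}\le2^{-l}$, and $\int(1-r_j)\,dz\le V$. Therefore
$$\int_{I_j}y_j\,d\mu\le\min\{\theta,2^{-l}V\}.$$
With $n=\lceil\lambda/\ln2\rceil$, these bounds sum to at most $(n+1)\theta+2^{-n}V\le\theta(4+\lambda/\ln2)$.

The total over both ranges is at most $\theta\big(7+(15/8+3/\ln2)\lambda\big)\le7\theta(1+\lambda)$. □

### A.2 Proof of Theorem 2 (stable sets)

**Upper bound.** Let $\theta=\min_{j\in S}d_j(S)\le V(S)/k$. For $i\notin S$ and $j\in S$, stability gives $d_i(S)\le d_i(S\setminus\{j\})\le d_j(S)$. So Theorem 1 applies. Its two sums have equally many terms, and their difference is at most zero. Thus $V(O)-V(S)\le\omega(V(S)/k,V(S))$, which is the claim.

**Construction.** Describe a certifier by its *hazard* $-\ln r_i$, a nonincreasing function on $(0,1]$. Let $L\ge1$ be the largest integer with $2^{L+1}-2\le k$. Put
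$$\theta=2^{-L}/4,\qquad h_l=2^l\theta,\qquad\psi_l=h_l\mathbf 1_{(0,2^{-l}]}\quad(0\le l\le L),$$
$$w_l=\Big(1-\frac{h_l}{400}\Big)\frac{\psi_{l-1}+\psi_l}2\quad(1\le l\le L).$$
Each $\psi_l$ has integral $\theta$.

For each $l\ge1$, the set $S$ receives $2^{L-l+1}$ certifiers of hazard $w_l$. The set $O$ receives $2^{L-l}$ of hazard $\psi_{l-1}$ and $2^{L-l}$ of hazard $\psi_l$. Pad both sets to size $k$ with the same certifiers of hazard $\psi_0$; fewer than $2^{L+1}$ are needed. The library is $S\cup O$.

The total hazards satisfy $\Lambda_S\le\Lambda_O\le\frac58+\frac38\log_2(1/z)$, so $\int_0^1e^{\Lambda_S}<5$. Give $Z$ the density $\kappa e^{\Lambda_S}$, where $\kappa>1/5$ is the normalizer.

**Stability.** Every nonmember of $S$ has some hazard $\psi_p$. Swapping it for a member of hazard $w$ changes $F$ by
$$\kappa\int(e^D-1)\ge\kappa\int(D+D^2/3),\qquad D=w-\psi_p\ge-1.$$
If $w=\psi_0$, then $\int D=0$ and the change is nonnegative.

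If $w=w_l$, then $\int D=-h_l\theta/400$. On $(2^{-l-1},2^{-l}]$, the hazard $w_l$ lies in $[5h_l/8,3h_l/4]$, while $\psi_p$ is either $h_l$ or at most $h_l/2$. So $|D|\ge h_l/8$ there, and $\int D^2/3\ge h_l\theta/384$. The change is positive.

**The gap.** The difference $U=\Lambda_O-\Lambda_S=\frac1{1600}\sum_{l=1}^L(\psi_{l-1}+\psi_l)$ lies in $[0,1]$. Hence
$$V(O)-V(S)=\kappa\int(1-e^{-U})\ge\frac\kappa2\int U\ge\frac{L\,2^{-L}}{32000}.$$
Finally, $2^L\le k<2^{3L}$. □

### A.3 Proof of Theorem 3 (stable orders)

Scale costs so that $c=1$ and $\alpha=1/c_P$. Replace the large model by an infinite sequence of unit-cost *dummies*, each accepted independently with probability $\alpha$. This preserves expected costs.

Lay the calls of $\sigma$ and then the dummies along a time axis, with $j$ occupying $[s_j,e_j)$ and $e_j-s_j=c_j$. An unused certifier has $e_j=\infty$. The real calls end at time $H$. Define
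$$S_t=\{j:e_j\le t\},\qquad\varphi(t)=F(S_t),\qquad\delta_j(t)=d_j(S_t),\qquad\Psi_j(t)=c_j\varphi(t)-\int_t^\infty\delta_j.$$
The functions $\varphi$ and $\delta_j$ are nonincreasing and decay geometrically. Set $\varphi(\infty)=\Psi_j(\infty)=0$. We have $C\triangleq C(\sigma)=\int_0^\infty\varphi$.

**Step 1: stability implies**
$$\Psi_j(t)\ge\Psi_j(e_j)\qquad\text{for all }j\text{ and all }t\in[0,\infty].\tag{3}$$
The function $\Psi_j$ is nondecreasing during each call. It therefore suffices to check the boundaries between calls, including 0 and $\infty$.

For an unused $j$, insertion at $t$ changes the cost by $\Psi_j(t)$. For a used $j$, we have $\delta_j=\varphi(s_j)-\varphi(e_j)$ on $[s_j,e_j]$, so $\Psi_j(s_j)=\Psi_j(e_j)$. Moving $j$ to start at $t\le s_j$ changes the cost by $\Psi_j(t)-\Psi_j(e_j)$. Moving it to end at $t>e_j$, or deleting it when $t=\infty$, changes the cost by
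$$\Psi_j(t)-\Psi_j(e_j)+c_j\big(\delta_j(t)-\delta_j(e_j)\big)\le\Psi_j(t)-\Psi_j(e_j).$$
For a real certifier, this proves (3) at boundaries $t\le H$ and at $\infty$. The remaining values $\Psi_j(H+l)=(1-\alpha)^l\Psi_j(H)$ lie between $\Psi_j(H)$ and $\Psi_j(\infty)$.

The same formulas apply to a dummy. Deleting it or moving it among the dummies changes nothing. Moving it to a boundary $t<H$ changes the cost by $\varphi(t)-\alpha\int_t^\infty\varphi$. So we need $\int_t^\infty\varphi\le c_P\varphi(t)$ at those boundaries.

This holds with equality at $H$, and we pass backward from $e_j$ to $s_j$. If $\varphi(e_j)=0$, it follows from $c_j\le c_P$. Otherwise let $h(z)$ be the expected cost of the calls after $j$, given that they are reached at difficulty $z$. This function is nondecreasing. Deleting $j$ does not help, so
$$\int_{s_j}^\infty\varphi\le\mathbb E[R_{S_{s_j}}h]\le\frac{\varphi(s_j)}{\varphi(e_j)}\,\mathbb E[R_{S_{e_j}}h]\le c_P\varphi(s_j).$$
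The middle step is the association inequality for $r_j$ and $h$, conditional on reaching $j$. The last is the induction hypothesis. This proves (3).

**Step 2: truncation preserves these inequalities.** Define the nonincreasing function $\theta(t)=\min\{1,4\varphi(t/4)/t\}$. If $t\le2e_j$, then (3) gives
$$\tfrac t4\,\delta_j(t)\le\int_{t/4}^{e_j}\delta_j\le\varphi(t/4),\qquad\text{so}\qquad\delta_j(t)\le\theta(t).\tag{4}$$
We claim that, for every $v\ge e_j$,
$$\int_{e_j}^v\min\{\delta_j,\theta\}\ge c_j\big(\varphi(e_j)-\varphi(v)\big).\tag{5}$$
If $\delta_j\le\theta$ throughout, this is (3). Otherwise let $t_0$ be the infimum of the points of $[e_j,v]$ where $\delta_j>\theta$, and choose such a point $t<2t_0$. By (4), $e_j\le t/2<t_0$. Also $\theta(t)<\delta_j(t)\le1$.

By (3), the integral over $[e_j,t/2]$ is at least $c_j(\varphi(e_j)-\varphi(t/2))$. The integral over $[t/2,t]$ is at least $t\theta(t)/2=2\varphi(t/4)\ge c_j\varphi(t/2)$. Adding the two proves (5).

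**Step 3: integration.** Let $e_j^*$ and $O_t$ be the end times and completed sets of an optimal sequence, followed by the same dummies. By (4), Theorem 1 applies to $S_t$, $O_t$ and $\theta(t)$. Integrate it over $t$.

Certifier $j$ contributes at most $c_j(\varphi(e_j^*)-\varphi(e_j))$. This follows from (3) if $e_j^*<e_j$, and from (5) if $e_j^*>e_j$. Since $\varphi$ is nonincreasing and $c_j\le1$,
$$\sum_jc_j\varphi(e_j^*)\le\int_0^\infty\varphi=C,\qquad\sum_jc_j\varphi(e_j)\ge C-1.$$
Therefore
$$C-C^*\le1+\int_0^\infty\omega(\theta(t),1)\,dt.$$
Let $\hat C=\max\{1,C\}$. From $\varphi(t)\le\min\{1,C/t\}$ we get $\theta(t)\le\min\{1,4/t,16\hat C/t^2\}$. The ranges $(0,4)$, $(4,4\hat C)$ and $(4\hat C,\infty)$ contribute $O(1)$, $O(\ln^2(2+C))$ and $O(\ln(2+C))$, respectively.

Thus $C\le C^*+O(\ln^2(2+C))$. This forces $C=O(1+C^*)$ and proves the first bound. The second follows from $C^*\le c_P$. □

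### A.4 Proof of Theorem 4 (approximation schemes)

Both schemes use one subroutine. A chain $S_1\subseteq\dots\subseteq S_T$ is *feasible* for budgets $t_1,\dots,t_T$ if $c(S_s)\le t_s$ for all $s$.

**Lemma 6 (Matching a chain).** *Let $F_1,\dots,F_T$ be difficulty functions bounded by 1, and let $\varepsilon,\delta\in(0,1/2)$. Suppose they can be evaluated within a sufficiently small error $\xi=1/\mathrm{poly}(mT/\varepsilon)$. In time $(m+1)^{\mathrm{poly}(T/\varepsilon)}\log(1/\delta)$, one can produce a list of feasible chains with the following property. For each fixed feasible chain $(O_s)$, with probability at least $1-\delta$, some listed chain has $F_s(S_s)\le F_s(O_s)+\varepsilon$ for all $s$.*

*Proof.* Set $\eta=\varepsilon/10$, $\gamma=\eta^2/(8T)$, $\theta=\eta\gamma/T$ and $\xi=\theta/(4m)$. Then $\omega(2\theta,1)\le\eta$. Write $d_i^s$ for the sole-acceptance rates of $F_s$.

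*Enumeration.* For each $s$, start from the empty set and add members of $O_s$ as long as one lowers $F_s$ by more than $\theta$. Let $K$ be the union of these $T$ sets, and put $K_s=K\cap O_s$ and $\beta_s=t_s-c(K_s)$. Then $|K|\le T/\theta$, and $d_i^s(K_s)\le\theta$ for $i\in O_s\setminus K$.

At most $1/\gamma$ members of $O_s\setminus K$ cost more than $\gamma\beta_s$. Delete all of these, for all $s$, from the whole chain. The resulting chain $(O'_s)$ satisfies
$$F_s(O_s')\le F_s(O_s)+T\theta/\gamma=F_s(O_s)+\eta.$$
The algorithm tries all possibilities for $(K_s)$ and for multiples $v_s$ of $\eta$ with $F_s(O_s')\le v_s\le F_s(O_s')+\eta$. We analyze the correct guess.

*Relaxation.* Call $i\notin K$ *eligible at $s$* if $c_i\le\gamma\beta_s$ and the measured $d_i^s(K_s)$ is at most $3\theta/2$. Every member of $O_s'\setminus K$ is eligible, and every eligible $i$ has $d_i^s(K_s)\le2\theta$.

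Let $\mathcal P$ be the polytope of arrays $(y_{is})_{i\notin K,\,s\le T}$ that vanish on ineligible pairs and satisfy
$$0\le y_{i1}\le\dots\le y_{iT}\le1,\qquad\sum_ic_iy_{is}\le\beta_s.$$
It contains the indicator $o$ of $(O_s'\setminus K)$. With independent uniform $U_i\in(0,1)$, let
$$S_s(y)=K_s\cup\{i:U_i\le y_{is}\},\qquad G_s(y)=\mathbb E F_s(S_s(y)).$$
The quantity $d_i^s(S_s(y))$ does not depend on $U_i$, and its mean is $-\partial G_s/\partial y_{is}$. Averaging Theorem 1 for $S_s(y)$, $O_s'$ and the threshold $2\theta$ therefore gives
$$G_s(y)-v_s\le\langle\nabla G_s(y),y-o\rangle+\eta\qquad(y\in\mathcal P).\tag{6}$$

*Descent.* Start at $y=0$. By sampling, estimate each $G_s(y)$ within $\eta$ and each gradient within $\eta$ in the $\ell_1$ norm, keeping its entries in $[-1,0]$. If the estimate of some $G_s(y)$ exceeds $v_s+4\eta$, then (6) shows that its estimated gradient $g$ has $\langle g,y-o\rangle>\eta$. Replace $y$ by the projection of $y-(\eta/m)g$ onto $\mathcal P$.

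Since $\|g\|_2^2\le m$, each step lowers $\|y-o\|_2^2$ by at least $\eta^2/m$. Within $m^2T/\eta^2$ steps we reach a point with $G_s(y)\le v_s+5\eta$ for all $s$. A guess that takes longer is abandoned. Polynomially many samples make all estimates valid with probability at least $3/4$.

*Rounding.* Draw $S_s=S_s((1-\eta)y)$ and list the chain if it is feasible. The cost of $S_s\setminus K$ has mean at most $(1-\eta)\beta_s$ and variance at most $\gamma\beta_s^2$. By Chebyshev's inequality, it exceeds $\beta_s$ with probability at most $1/(8T)$.

The map $t\mapsto G_s(ty)$ is convex on $[0,1]$, being a mixture of products of nonnegative nonincreasing affine functions. So $\mathbb EF_s(S_s)\le v_s+6\eta$. The Efron–Stein inequality gives
$$\operatorname{Var}F_s(S_s)\le\mathbb E\sum_{i\in S_s\setminus K}d_i^s(S_s)^2\le2\theta.$$
Hence $F_s(S_s)>v_s+7\eta$ with probability at most $2\theta/\eta^2\le1/(8T)$.

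Overall, with probability at least $1/2$, the chain is feasible and $F_s(S_s)\le F_s(O_s)+9\eta$ for all $s$. Repeat $\lceil\log_2(1/\delta)\rceil$ times. □

Below, $\varepsilon<1/2$ and we prove losses of $O(\varepsilon)$. Rescaling $\varepsilon$ gives the theorem.

**Proof of (i).** By Hoeffding's inequality and a union bound over $2^m$ sets and all allowances, the logs give every $F(S)$ and $E_b(S)$ within $\xi$, and every $M_b(S)$ within $\xi b/\rho\le\xi M_b(\emptyset)$, with probability $5/6$. Here $\xi\le\varepsilon^2$ is as small as the use of Lemma 6 below requires.

Take a cheapest design of accuracy at least $a^*$. If some prefix has $F<\varepsilon$, cut the sequence at the first such prefix and set the allowance to 0. This does not raise the cost, and it leaves accuracy at least $a^*-\varepsilon$. Let the resulting design have set $O$, allowance $b$ and cost $C$.

Each of its certifiers is reached with probability at least $\varepsilon$. If $b>0$, association gives $M_b(O)\ge F(O)M_b(\emptyset)\ge\varepsilon M_b(\emptyset)$. Hence
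$$C\ge\varepsilon\big(c(O)+M_b(\emptyset)\big).\tag{7}$$

We list all designs without certifiers directly, so assume $O\ne\emptyset$. Guess $b$ and a number $H$ with
$$c(O)\le H\le\min\{(1+\varepsilon^2)c(O),\,B-b\}.$$
Such an $H$ occurs among the polynomially many values $\min\{c_i(1+\varepsilon^2)^p,B-b\}$ with $1\le(1+\varepsilon^2)^p\le2m$.

Let $T=\lceil\varepsilon^{-2}\rceil$. Apply Lemma 6, with accuracy $\varepsilon^2$ and $\delta=1/6$, to these functions:

- $F$ at each budget $sH/T$, for $s=1,\dots,T$;
- $E_b$ at budget $H$;
- if $b>0$, the function $M_b$ divided by twice the estimate of $M_b(\emptyset)$, at budget $H$.

The target chain consists of the prefixes of the reference design completed within these budgets. Each listed chain gives a design: run its certifiers in order of entry, then the large model with allowance $b$. Since $H+b\le B$, the cap holds.

For the matching chain, with $S_0=\emptyset$, the certifiers cost at most
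$$\frac HT\sum_{s=0}^{T-1}F(S_s)\le2\varepsilon^2H+\frac HT\sum_{s=1}^TF(O_s).$$
The last term is a right Riemann sum of a nonincreasing function. It exceeds the reference design's certifier cost by at most $H-c(O)$. The certifier cost thus rises by at most $5\varepsilon^2c(O)$, and the large model's cost by at most $3\varepsilon^2M_b(\emptyset)$. By (7), this design costs at most $(1+5\varepsilon)C$. Its accuracy is at least $a^*-2\varepsilon$.

Finally, among listed designs of estimated accuracy at least $a^*-3\varepsilon$, return the one with the least upper cost estimate, formed by adding each estimate's error bound. For the matching design, the overestimate is at most $2\xi(H+M_b(\emptyset))\le4\varepsilon C$. The output has accuracy at least $a^*-4\varepsilon$ and cost at most $(1+9\varepsilon)C$. □

**Proof of (ii).** Treat the large model as a certifier that is always accepted, and order the whole library, whose total cost we call $H$. The greedy order, which repeatedly takes the largest gain per unit cost, costs at most $4C^*$ (Munagala et al., 2005; Streeter & Golovin, 2008).

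Let $t_p=\frac12(1+\varepsilon)^p\min_ic_i$ for integers $p$, and let $N$ be least with $t_N\ge H$. For $0\le p<N$, let $O_p$ be the optimal prefix completed by time $t_p$, and let $A_p$ be the greedy prefix completed by time $\varepsilon t_p$. Put
$$\chi_p=F(O_p)+\varepsilon^2F(A_p),\qquad\chi_N=0.$$
This sequence is nonincreasing and $\chi_0\ge1$. Comparing right Riemann sums with the cost integrals of the two orders gives
$$\sum_{p<N}t_p(\chi_p-\chi_{p+1})\le C^*+\varepsilon^2\cdot\frac{4C^*}{\varepsilon}=(1+4\varepsilon)C^*.\tag{8}$$

Partition the integers into windows of $T=\lceil\varepsilon^{-2}\rceil$ consecutive indices, trying all $T$ offsets. In each window, apply Lemma 6 with accuracy $\varepsilon^2$ and budgets $t_p$ to the difficulty functions $S\mapsto F(S\cup A_p)/F(A_p)$, for $0\le p<N$. Use the zero function if $F(A_p)=0$. With $\delta$ inverse polynomial, all calls succeed with probability $2/3$. Each list then contains a chain with $F(S_p\cup A_p)\le\chi_p$ throughout its window.

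Let $\tau_p$ be the value of $t$ at the first index of the window of $p$. Put $a_p=(1+\varepsilon)t_p+2\tau_p$, which is increasing. In each window choose the listed chain that minimizes
$$\sum_p(a_{p+1}-a_p)F(S_p\cup A_p).$$
Run the sets $S_p\cup A_p$ in order of $p$, skipping repeats, and then any remaining certifiers.

Since $(1+\varepsilon)^T\ge2$, the chains of earlier windows cost at most $2\tau_p$ in total. So $S_p\cup A_p$ is complete by time $a_p$. As $a_N\ge H$, the expected cost is at most
$$a_0+\sum_{p<N}(a_{p+1}-a_p)\chi_p\le\sum_{p<N}a_{p+1}(\chi_p-\chi_{p+1}).$$
Averaged over the offsets, $\tau_p$ is at most $t_p(1+\varepsilon)/(\varepsilon T)\le2\varepsilon t_p$. The average of $a_{p+1}$ is therefore at most $(1+5\varepsilon)(1+\varepsilon)t_p$. By (8), the cheapest of the $T$ orders costs $(1+O(\varepsilon))C^*$. □

## B PROOF OF PROPOSITION 5 (HARDNESS)

We use two results of Feige et al. (2004). Ordering a family of sets to minimize the mean position of the first set covering an element is NP-hard to approximate within $4-\varepsilon$. The special case in which vertices cover edges, *min-sum vertex cover*, is NP-hard.

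**(i)** Take a simple graph on $m$ vertices with at least one edge. Add loops until every vertex lies on equally many edges, and let $N$ be the total number of edges. Let $Z$ be uniform on $\{1,\dots,2N\}$, and place edge $e$ at positions $e$ and $2N+1-e$. Let $\chi_v(z)$ indicate that $v$ lies on the edge at $z$. Certifier $v$ is accepted with probability
$$q_v(z)=\zeta\big(2N-z+\chi_v(z)\big),\qquad\zeta=\frac1{4N^4m^4}.$$
This is nonincreasing in $z$.

By the symmetric placement, $\mathbb E\chi_v$ and $\mathbb E[Z\chi_v]$ do not depend on $v$. For $v\ne w$, the mean $\mathbb E[\chi_v\chi_w]$ is $1/N$ if they are adjacent and 0 otherwise. The Bonferroni inequalities give
$$F(S)=f(|S|)+\frac{\zeta^2}N\,e(S)-\mathrm{rem}(S),\qquad0\le\mathrm{rem}(S)\le\frac{(2Nm\zeta)^3}6=\frac{\zeta^2}{3Nm},$$
where $f$ is explicit and $e(S)$ counts the original edges inside $S$. Approximating the best coverage by $k$ certifiers to inverse-polynomial accuracy thus decides whether the graph has an independent set of size $k$.

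For orders, take $c_P=5/\zeta$. Every sole-acceptance rate is at least $\zeta/4$, so appending an unused certifier always pays. For a complete order with prefixes $S_t$, the cost is a constant plus $(\zeta^2/N)\sum_{t<m}e(S_t)$, within $\zeta^2/(3N)$. Up to a constant, that sum is the min-sum vertex cover objective of the reversed order. All costs are polynomially bounded, so a fully polynomial scheme would solve that problem exactly.

**(ii)** Take $m$ sets covering $\{0,\dots,N\}$. Let $Z_1,Z_2$ be independent on $\{0,\dots,N\}$, with probabilities proportional to $\zeta^z$ for a small $\zeta$. Let $p=\Pr[Z_1+Z_2=N]$. On this diagonal $Z_1$ is uniform, and the region above it has probability at most $(N+1)\zeta p$.

Every certifier is accepted below the diagonal and rejected above it. Any behavior on the diagonal is then monotone in both coordinates. Each set gives a unit-cost certifier, accepted on the diagonal exactly when the set contains $Z_1$. One more certifier costs $\zeta p$ and is rejected on the whole diagonal. Let $c_P=m$.

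Let $\mathrm{OPT}\ge1$ be the least mean cover time. Any sequence, completed by the unused sets, gives an order of the sets, and the sequence costs at least $p$ times that order's mean cover time. Conversely, running the extra certifier first and then an optimal order costs at most
$$p\big(\mathrm{OPT}+\zeta+2m(N+1)\zeta\big).$$
With $\zeta$ a sufficiently small inverse polynomial, the factor $4-\varepsilon$ transfers. □
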